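\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,stmaryrd}

\newcommand{\PN}{\mathcal{N}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\pre}[1]{{}^{\bullet}#1}
\newcommand{\En}{\mathit{En}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Post}{\mathit{Post}}

\begin{document}
\title{A Short Proof of the Folding Theorem for Parametric Time Petri Nets,
  with a Corrected Termination Result}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Folding Theorem}
\institute{}
\maketitle

\begin{abstract}
Parametric time Petri nets with inhibitor arcs (PITPNs) can be analyzed by
rewriting modulo SMT. The folding theorem of Arias et al.\ says that their
subsumption test holds between two satisfiable symbolic states of a net exactly
when every instance of the first is an instance of the second. We prove this
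theorem in a few lines by treating states as records with named fields. We then
show that its stated corollary, that folding terminates whenever the
state-class graph is finite, fails for a net with two transitions. Finally, we
prove this termination guarantee for a modified search that compares remaining
firing times. The modified search is sound and complete for the reachability of
markings under each parameter valuation, but is not complete for properties of
clocks.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a time Petri net, an interval attached to each transition says how long the
transition may wait before it fires. In \emph{parametric time Petri nets with
inhibitor arcs} (PITPNs)~\cite{TLR09}, the endpoints may depend on unknown
parameters, and the waiting can be suspended. Since time is dense, such nets
are explored symbolically, one set of states at a time.

Arias et al.~\cite{Arias23} carry out this exploration in Maude with SMT
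solving. Their symbolic states are constrained terms, and their search drops,
or \emph{folds}, a state $U$ if $U\preceq V$ for a visited state $V$. The test
$\preceq$ consists of a matching problem and an implication between existential
formulas. The main theorem about this method~\cite[Theorem~5]{Arias23}, which we
call the \emph{folding theorem}, is that the test is exact: for satisfiable
symbolic states of the same net, with sets of instances $\sem U$ and $\sem V$,
\[
  \sem U\subseteq\sem V \quad\text{iff}\quad U\preceq V .
\]
The proof in~\cite{Arias23} imports two results of~\cite{RMM17}: that
abstracting built-in subterms preserves instances, and a matching lemma that
turns a unifier into a matcher. It then proves one direction by contradiction,
and the other by combining ground substitutions.

Section~\ref{sec:folding} obtains the same theorem without these steps. Each
number in a state has a name, such as ``the clock of $t$.'' A set of instances
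is therefore a set of tuples, and the existential formula in the test is the
definition of that set. Both directions follow at once.

Section~\ref{sec:termination} concerns the consequence drawn
in~\cite[Corollary~1]{Arias23}, that the folded search is finite whenever the
state-class graph of the net is finite. This statement is false, and we give a
counterexample with a single state class. We recover the guarantee by making two
changes to the search: each firing is preceded by a time step, and states are
compared by their remaining firing times. For every PITPN with a concrete
initial marking, the resulting search finds exactly the reachable markings and
the parameter values under which they are reached. It need not find all
reachable clock values.

Section~\ref{sec:related} discusses related work. The proofs are in
Appendix~\ref{app:proofs}; they use definitions from the literature, but none of
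its results.

\section{Preliminaries}\label{sec:prelim}

This section recalls PITPNs, their state classes, and their representation in
rewriting modulo SMT. Times and parameter values are rational, as are the values
of ground SMT terms; the proofs read the same over the reals.

\subsection{Parametric Time Petri Nets with Inhibitor Arcs}

A PITPN $\PN$ has finite sets $P$ of places, $T$ of transitions and $\Lambda$ of
parameters, and an initial marking $M_0\in\mathbb N^P$. Each transition $t$ has
input, output and inhibition weights $\pre t,t^\bullet,{}^\circ t\in\mathbb N^P$
and an interval $J(t)=[a_t,b_t]$. The endpoints are linear expressions over
$\Lambda$, except that $b_t$ may be $\infty$, meaning that there is no upper
bound. A satisfiable linear constraint $K_0$ ensures that the parameters are
non-negative and that $0\le a_t\le b_t$. A valuation $\pi\models K_0$ gives a
net $\pi(\PN)$ without parameters. When $\pi$ is clear, we also write $J(t)$,
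$a_t$ and $b_t$ for their values under $\pi$.

A transition $t$ is \emph{enabled} in a marking $M$, written $t\in\En(M)$, if
$\pre t\le M$. It is \emph{active} if, in addition, no place $p$ has
$0<{}^\circ t(p)\le M(p)$. We put $r_t=1$ if $t$ is active in $M$, and $r_t=0$
otherwise. Firing an active transition $f$ gives the marking
$M'=M-\pre f+f^\bullet$. A transition $t$ is \emph{persistent} in this firing if
$t\ne f$ and $\pre t\le M-\pre f$. Persistent transitions are enabled in both
$M$ and $M'$. The other members of $\En(M')$ are \emph{newly enabled}.

\paragraph{Concrete semantics.}
For a set $A$ of times and $d\ge0$, let $A\ominus d=\{u\ge0\mid d+u\in A\}$.
A state $(M,I)$ of $\pi(\PN)$ assigns a nonempty interval $I(t)$ to each
$t\in\En(M)$. Initially $M=M_0$ and $I(t)=J(t)$. The step $(\delta,f)$, which
waits $\delta\ge0$ and then fires $f$, is allowed if $f$ is active,
$\delta\in I(f)$, and $I(t)\ominus\delta\ne\emptyset$ for all active $t$. It
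leads to $(M',I')$, where $I'(t)=I(t)\ominus r_t\delta$ for persistent $t$ and
$I'(t)=J(t)$ for newly enabled $t$.

\paragraph{State classes \cite{BM83,TLR09}.}
A state class is a set of \emph{points} $(\pi,M,\theta)$ with a common marking
$M$, where $\theta$ gives a remaining firing time $\theta_t\ge0$ to each
$t\in\En(M)$. A point \emph{can fire} $f$ if $f$ is active and
$\theta_f\le\theta_t$ for all active $t$. Its $f$-successors are then all the
points $(\pi,M',\theta')$ such that
\[
  \theta'_t=\theta_t-r_t\theta_f\ \text{ for persistent }t,
  \qquad
  \theta'_t\in J(t)\ \text{ for newly enabled }t .
\]
Let $\Next_f(C)$ be the set of $f$-successors of the points of a set $C$. The
initial class $C_0$ consists of the points $(\pi,M_0,\theta)$ with
$\pi\models K_0$ and $\theta_t\in J(t)$ for all $t\in\En(M_0)$. The nodes of the
\emph{state-class graph} are the nonempty sets obtained from $C_0$ by iterating
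the operators $\Next_f$.

\subsection{Rewriting with SMT}\label{sec:smt}

\paragraph{Symbolic states.}
A state term of~\cite{Arias23} has the form
$\mathit{flag}:\mathit{marking}:\mathit{clocks}:\mathit{net}$. The flag is
\texttt{tickOk} or \texttt{tickNotOk}. The marking is a set of entries
$p\mapsto e$, and the clocks are a set of entries $t\mapsto e$, where each $e$
is an integer or real SMT expression. The net is a set of named transitions,
each with its interval and its three weight vectors, written as markings. No
name labels two entries of the same set. Sets are built with associative and
commutative operators having a unit, and the other constructors are free. Ground
SMT expressions are identified with their values.

A \emph{symbolic state} $U=\phi\parallel u$ is a state term $u$ together with a
satisfiable SMT constraint $\phi$. Its set of instances is
$\sem U=\{u\rho\mid\rho\models\phi\}$, where $\rho$ ranges over assignments of
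values to the variables. The initial state is
$U_0=K_0\parallel\texttt{tickOk}:M_0:\bar0:\mathit{net}$.

\paragraph{Rewrite rules.}
Writing $x_t$ for the clock of $t$, the two rules are as follows.
\begin{itemize}
\item \texttt{tick} changes the flag from \texttt{tickOk} to \texttt{tickNotOk}.
  It chooses $\delta\ge0$ such that $x_t+\delta\le b_t$ for all active $t$, and
  replaces each $x_t$ by $x_t+r_t\delta$.
\item \texttt{applyTransition} chooses an active $f$ with $x_f\in J(f)$. It sets
  the flag to \texttt{tickOk}, the marking to $M'$, and the clocks of all
  non-persistent transitions to $0$.
\end{itemize}
On a symbolic state, a rule adds its condition to the constraint as a conjunct
and updates the expressions in the term. Each tick uses a fresh variable
$\delta$.

\section{Soundness and Completeness of Folding}\label{sec:folding}

This section states the folding theorem in a notation that makes its proof
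immediate.

A \emph{field} of a state term is a position holding a maximal SMT expression.
Every field has its own name: the tokens in $p$, the clock of $t$, the lower
bound of $t$, the input weight of $t$ at $p$, and so on. Erasing the contents of
the fields leaves the \emph{frame} of the term, which includes the flag and the
bounds $\infty$. We write $F[\bar e]$ for the term with frame $F$ and field
contents $\bar e$, listed in a fixed order of the names. Reordering the entries
of a set does not change what is stored under a name, so
\begin{equation}\label{eq:record}
  F[\bar e]=G[\bar g]\quad\text{iff}\quad F=G\ \text{ and }\ \bar e=\bar g .
\end{equation}

Let $U=\phi\parallel F[\bar e]$ have the variables $X$. Its \emph{abstraction of
built-ins} is $\phi\wedge\bar y=\bar e\parallel F[\bar y]$, where $\bar y$ is a
tuple of distinct fresh variables. Quantifying the variables that no longer
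occur in the term gives
\[
  E_U(\bar y)\;=\;\exists X\,(\phi\wedge\bar y=\bar e).
\]
In~\cite{Arias23} the abstraction is written $U{\Downarrow}$, and this formula
$\exists(U{\Downarrow})$.

\begin{definition}[Relation $\preceq$ \cite{Arias23}]\label{def:fold}
Let $U=\phi\parallel F[\bar e]$ and $V=\psi\parallel G[\bar g]$ be abstracted
with disjoint tuples $\bar y$ and $\bar z$. Then $U\preceq V$ if some
substitution $\sigma$ satisfies $F[\bar y]=G[\bar z]\sigma$ and makes
$E_U(\bar y)\Rightarrow E_V(\bar z)\sigma$ valid.
\end{definition}

\begin{theorem}[Soundness and Completeness]\label{th:folding}
For all symbolic states $U$ and $V$ of a PITPN, we have $U\preceq V$ iff
$\sem U\subseteq\sem V$.
\end{theorem}

The states need not be reachable, their flags may differ, and their markings may
contain variables.\footnote{We abstract all fields, as the proof
in~\cite{Arias23} does. The discussion there also describes leaving the net
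untouched and sharing its parameters between $U$ and $V$. If the values of the
endpoints determine those of the parameters, our proof covers this variant too:
take the parameters as fields in place of the endpoints.}
The proof uses only~\eqref{eq:record}, so it applies to any rewrite theory whose
states have this property. Some such assumption is needed, although a remark
in~\cite[Section~5.2]{Arias23} extends the theorem to all theories suitable for
rewriting with SMT.

\begin{example}
Let $\{\_,\_\}$ be a commutative constructor on two reals. The terms
$\mathit{true}\parallel\{y_1,y_2\}$ and $z_1\le z_2\parallel\{z_1,z_2\}$ have
the same instances. However, the two possible matchers ask for the validity of
$y_1\le y_2$ and of $y_2\le y_1$, respectively, and neither formula is valid.
\end{example}

\section{Termination of Symbolic Reachability Analysis}\label{sec:termination}

This section first shows that a finite state-class graph does not make folding
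with $\preceq$ terminate, and then gives a search for which it does.

\subsection{A Net on Which Folding Does Not Terminate}

The folded theory of~\cite{Arias23} allows a symbolic rewrite unless its result
$U$ satisfies $U\preceq V$ for a state $V$ recorded earlier on the same path.
Corollary~1 of that paper asserts that this theory has finitely many reachable
states if the state-class graph is finite.

\begin{example}\label{ex:loop}
The net $\PN_b$ has two places $p_1,p_2$ with one token each, and no inhibitor
arcs. For $i=1,2$, the transition $t_i$ takes the token from $p_i$ and puts it
back. The intervals are $J(t_1)=[0,1]$ and $J(t_2)=[0,b]$. Here $b$ is either
$\infty$, or a parameter constrained only by $b\ge0$.
\end{example}

\begin{proposition}\label{prop:counter}
For both choices of $b$, the state-class graph of $\PN_b$ has one node, while
the theory folded with $\preceq$ has an infinite path of distinct states from
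$U_0$. Moreover, no finite set of symbolic states reachable from $U_0$ covers
all reachable clock values.
\end{proposition}

The argument for the corollary in~\cite{Arias23} passes from an unending supply
of new concrete states to an unending supply of state classes. This is the step
that fails. Clocks record how long transitions have waited, whereas classes
record how long they may still wait, and infinitely many sets of clock values
can give the same class. By the last part of
Proposition~\ref{prop:counter}, no other rule for discarding states can both
terminate on $\PN_b$ and retain all clock values.

\subsection{Folding on Remaining Firing Times}

A \emph{clock state} is a triple $(\pi,M,x)$ with $\pi\models K_0$ and
$0\le x_t\le b_t$ for all $t$. The initial ones are the triples
$(\pi,M_0,\bar0)$. A \emph{round} $(\delta,f)$ is a tick of length $\delta\ge0$
followed by the firing of $f$. It is allowed iff
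\begin{equation}\label{eq:round}
  f\text{ is active},\qquad x_f+\delta\in J(f),\qquad
  x_t+\delta\le b_t\ \text{ for all active }t .
\end{equation}
It leads to the clock state $(\pi,M',x')$, where $x'_t=x_t+r_t\delta$ for
persistent $t$ and $x'_t=0$ otherwise. We write $\Post_f(S)$ for the set of
results of rounds $(\delta,f)$, for any $\delta$, from the members of $S$.

The times that a transition with clock $x_t$ may still wait form the interval
$J(t)\ominus x_t$. Accordingly, the \emph{box} of a clock state is the nonempty
set of points
\[
  B(\pi,M,x)=\{(\pi,M,\theta)\mid
     \theta_t\in J(t)\ominus x_t\text{ for all }t\in\En(M)\},
\]
and $B(S)$ is the union of the boxes of the members of $S$. These intervals
connect clocks both to the concrete semantics and to state classes.

\begin{lemma}\label{lem:box}
\textbf{(1)} For each $\pi\models K_0$, the map sending $(\pi,M,x)$ to $(M,I)$
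with $I(t)=J(t)\ominus x_t$ is a bisimulation between rounds and the steps of
$\pi(\PN)$.

\noindent\textbf{(2)} $B(\Post_f(S))=\Next_f(B(S))$ for every set $S$ of clock
states and every transition $f$.
\end{lemma}

Let $U=\phi\parallel\texttt{tickOk}:M:\bar c:\mathit{net}$ be reachable from
$U_0$. Its marking is concrete because $M_0$ is. For $f$ active in $M$, let
$U\cdot f$ be the result of a symbolic tick followed by the firing of $f$. With
$X$ the variables of $U$ other than the parameters, put
\[
  D_U(\Lambda,\theta)\;=\;\exists X\,\Bigl(\phi\wedge
    \bigwedge_{t\in\En(M)}
      \bigl(\theta_t\ge0\,\wedge\,a_t\le c_t+\theta_t\le b_t\bigr)\Bigr).
\]

\begin{definition}[Relation $\trianglelefteq$]
For two such states, $U\trianglelefteq V$ if they have the same marking and
$D_U\Rightarrow D_V$ is valid.
\end{definition}

As in Definition~\ref{def:fold}, this is an implication between existential
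formulas of linear arithmetic.

The \emph{modified search} builds a tree of kept states, breadth first, from the
root $U_0$. The candidate children of a kept state $U$ are the terms $U\cdot f$
whose constraint is satisfiable. A candidate $W$ is kept unless
$W\trianglelefteq V$ for a visited state $V$. In the \emph{local} version, the
visited states are those on the path from $U_0$ to $U$, inclusive. In the
\emph{global} version, they are all the states kept so far.

\begin{theorem}[Correctness and Termination]\label{th:termination}
For every PITPN $\PN$ with a concrete initial marking, both versions of the
modified search have the following properties.

\noindent\textbf{(1)} For each $\pi\models K_0$, a marking $M$ is reachable in
$\pi(\PN)$ iff some kept state has marking $M$ and a constraint that is
satisfied by an extension of $\pi$.

\noindent\textbf{(2)} If the state-class graph has a finite number $k$ of nodes,
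then the search terminates. The global version then keeps at most $k$ states.
\end{theorem}

\begin{example}
For $\PN_b$, the formulas of $U_0$, $U_0\cdot t_1$ and $U_0\cdot t_2$ are all
equivalent to $0\le\theta_{t_1}\le1\wedge0\le\theta_{t_2}\le b$. The search
therefore keeps only $U_0$. It has found the one reachable marking, but no
positive clock value.
\end{example}

\section{Related Work}\label{sec:related}

\paragraph{Folding in rewriting with SMT.}
The rewrite theory, the relation $\preceq$ and the statement of
Theorem~\ref{th:folding} are due to Arias et al.~\cite{Arias23}, who build
on~\cite{RMM17}. Lemma~\ref{lem:box}(1) is their bisimulation, written as a
function. The journal version~\cite{Arias24} restates the termination claim and
introduces a search with a global set of visited states. Escobar,
L\'opez-Rueda and Olarte~\cite{ELO26} use an existentially quantified
subsumption check in folding narrowing.

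\paragraph{Constrained terms.}
Takahata et al.~\cite{TSNA25} characterize the equivalence of logically
constrained terms by equivalences between existential constraints. They too move
built-in data into the constraint by means of fresh variables. Their terms have
no structural axioms. Property~\eqref{eq:record} explains why the associative
and commutative operators in PITPN states cause no additional difficulty.

\paragraph{State classes.}
Comparing states by their firing domains is the idea of Berthomieu and
Menasche~\cite{BM83}, extended to parameters and inhibitor arcs
in~\cite{TLR09}. Berthomieu and Vernadat~\cite{BV03} study classes of clock
values, which need a normalization when intervals are unbounded; the case
$b=\infty$ of Example~\ref{ex:loop} is an instance of this known phenomenon.
Lemma~\ref{lem:box}(2) is a form of the classical correctness of the state-class
construction. Lime, Roux and Seidner~\cite[Lemmas~4.1 and~4.2]{LRS21}, whose
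notation $\ominus$ we borrow, give a version with parameters and costs but
without inhibitor arcs. Theorem~\ref{th:termination} applies these ideas to the
symbolic states of~\cite{Arias23}.

\section{Concluding Remarks}

We have proved the folding theorem of~\cite{Arias23} from the single fact that a
state is determined by its frame and its named fields. The termination corollary
attached to that theorem does not hold for the original search. It does hold for
a search that proceeds in rounds and folds on remaining firing times, and that
search is exact for markings and parameter values. Queries about clock values
still call for a finer test such as $\preceq$, for which a finite state-class
graph gives no guarantee of termination.

\appendix
\section{Proofs of the Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:folding}}

To check~\eqref{eq:record}, write each set in a state term as the list of its
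entries sorted by name. The names are distinct, so this is a normal form modulo
associativity, commutativity and unit, and the order does not depend on the
contents of the fields. Two normal forms are equal iff they have the same frame
and agree in every field.

\begin{proof}
Let $U=\phi\parallel F[\bar e]$ and $V=\psi\parallel G[\bar g]$.
By~\eqref{eq:record}, with $\bar v$ ranging over tuples of values,
\[
  F[\bar v]\in\sem U
  \iff \bar v=\bar e\rho\text{ for some }\rho\models\phi
  \iff E_U(\bar v),
\]
and likewise $G[\bar v]\in\sem V$ iff $E_V(\bar v)$.

If $F\ne G$, both sides of the theorem are false: there is no matcher $\sigma$,
and the nonempty set $\sem U$ is disjoint from $\sem V$. If $F=G$, the only
matcher is $\bar z\mapsto\bar y$, and both sides say that $E_U(\bar v)$ implies
$E_V(\bar v)$ for all $\bar v$. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

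\begin{proof}
The marking never changes, and $C_0$ is given by $\theta\in[0,1]\times[0,b]$.
Firing $t_i$ chooses a new $\theta_{t_i}\in J(t_i)$, while the other coordinate
stays non-negative and does not increase. Hence $\Next_{t_i}(C_0)\subseteq C_0$.
The successors of the points with $\theta_{t_i}=0$ already fill $C_0$. So $C_0$
is the only class.

For $n\ge0$, obtain $V_n$ from $U_n$ by a tick, and $U_{n+1}$ from $V_n$ by
firing $t_1$. Every tick lasts at most $1$, since $t_1$ is always active. In an
instance of $U_n$ or $V_n$, the difference $x_{t_2}-x_{t_1}$ is the sum of the
first $n$ delays, and so is at most $n$. The value $n$ occurs in both: let these
delays be $1$, let the next one be $0$, and take $b=n$ if $b$ is a parameter.
Thus every state of the path $U_0,V_0,U_1,V_1,\ldots$ has an instance that
belongs to no earlier state with the same flag. States with different flags have
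no common instance. By Theorem~\ref{th:folding}, no state of the path is folded.

Finally, a symbolic state reached with $m$ ticks has $x_{t_2}\le m$ in all its
instances, while the path above reaches arbitrarily large values of $x_{t_2}$.
So finitely many reachable symbolic states cannot cover all these values. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:box} and Theorem~\ref{th:termination}}

\noindent\textbf{Lemma~\ref{lem:box}.}
\begin{proof}
For $d,e\ge0$, the definition of $\ominus$ and $0\le a_t\le b_t$ give
\begin{equation}\label{eq:minus}
  J(t)\ominus0=J(t),\qquad
  (J(t)\ominus d)\ominus e=J(t)\ominus(d+e),\qquad
  J(t)\ominus d\ne\emptyset\iff d\le b_t .
\end{equation}

\noindent(1) Let $I(t)=J(t)\ominus x_t$. By~\eqref{eq:minus}, the initial states
correspond, the step $(\delta,f)$ is allowed from $(M,I)$ iff~\eqref{eq:round}
holds, and its result satisfies $I'(t)=J(t)\ominus x'_t$ for all $t\in\En(M')$.

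\smallskip
\noindent(2) All three operators distribute over unions, so let $S$ consist of
one clock state $s=(\pi,M,x)$. Assume that $f$ is active, since otherwise both
sides are empty. Fix $\delta\ge0$. A point $(\pi,M,\theta)$ with
$\theta_f=\delta$ lies in $B(s)$ and can fire $f$ iff $x_f+\delta\in J(f)$ and
every other enabled $t$ satisfies $\theta_t\ge r_t\delta$ and
$x_t+\theta_t\in J(t)$, that is,
\[
  \theta_t-r_t\delta\;\in\;J(t)\ominus(x_t+r_t\delta).
\]
These conditions constrain each coordinate separately. By~\eqref{eq:minus}, and
since $x_t\le b_t$ takes care of the case $r_t=0$, they can be met
iff~\eqref{eq:round} holds. In that case, the coordinates $\theta'_t$ of the
successors range independently over $J(t)\ominus(x_t+r_t\delta)$ for persistent
$t$, and over $J(t)$ for newly enabled $t$. So the successors form exactly the
box of the result $(\pi,M',x')$ of the round $(\delta,f)$. Taking the union over
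$\delta$ proves the claim. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{th:termination}.}
\begin{proof}
For $U=\phi\parallel\texttt{tickOk}:M:\bar c:\mathit{net}$, let
$S(U)=\{(\rho|_\Lambda,M,\bar c\rho)\mid\rho\models\phi\}$ and $C(U)=B(S(U))$.
The set $C(U)$ is defined by $M$ and $D_U$, and is nonempty iff $\phi$ is
satisfiable. For satisfiable states, $U\trianglelefteq V$ therefore means
$C(U)\subseteq C(V)$.

A solution of the constraint of $U\cdot f$ is a solution of $\phi$ together with
a delay satisfying~\eqref{eq:round}. Hence $S(U\cdot f)=\Post_f(S(U))$. With
Lemma~\ref{lem:box}(2), we obtain
\begin{equation}\label{eq:class}
  C(U_0)=C_0,\qquad C(U\cdot f)=\Next_f(C(U)).
\end{equation}

\noindent(1) Let $R$ be the set of clock states reachable by rounds from the
initial ones, and let $Q$ be the union of the sets $S(U)$ over all kept $U$.
Then $Q\subseteq R$. Every kept $U$ is eventually expanded, so
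by~\eqref{eq:class} each $\Next_f(C(U))$ is empty or contained in $C(V)$ for a
kept $V$. Thus $B(Q)$ contains $C_0$ and is closed under every $\Next_f$. By
Lemma~\ref{lem:box}(2) and induction on the number of rounds,
$B(R)\subseteq B(Q)$. Boxes are nonempty and retain $\pi$ and $M$, so the same
pairs $(\pi,M)$ occur in $Q$ and in $R$. By Lemma~\ref{lem:box}(1), these are
the pairs such that $M$ is reachable in $\pi(\PN)$.

\smallskip
\noindent(2) By~\eqref{eq:class}, $C(U)$ is a node of the state-class graph for
every kept $U$. No node occurs twice on a branch, since its second occurrence
would have been folded. Each branch thus has at most $k$ states, and each state
has at most $|T|$ children, so the tree is finite. In the global version, no
node occurs twice in the whole tree. \qed
\end{proof}

\end{document}
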